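# The Safest Dimensions for k-Nearest Neighbors under Training-Time Attack

Claude

*Autonomous unpublished manuscript*

## Abstract

Dimensionality reduction has been proposed as a defense for $k$-Nearest Neighbor classification ($k$NN) against attackers who insert training points. We ask which dimension is safest, and show that it is not the lowest. For $m$ Gaussian training points, an optimally placed point controls asymptotically no more test mass than an average honest point exactly when the dimension lies in a window from about $2\log_2\ln m$ to about $2\ln m/\ln\ln m$. We give a closed formula for the strength of the optimal attack across both edges of this window, and its exact growth exponent below the window. The formula is the same for every fixed odd $k$ and for budgets up to $m^{1-\delta}$. It extends to random projections of any high-dimensional isotropic log-concave distribution.

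## 1 Introduction

An attacker who can add labeled points to a training set controls the predictions of $k$NN near those points. Vartanian, Rosenbaum and Alfeld (2022) formalized this threat, proved that optimal attacks are NP-hard to find, and gave algorithms for finding good ones. In their experiments on Gaussian, uniform and real data, the attack weakened whenever the dimension was lowered. They therefore recommend dimensionality reduction as a defense.

How far should the dimension be reduced? One might expect the only limit to be the loss of accuracy. We show that security alone also sets a limit, because the attacker has two resources.

In high dimension, the density is curved at the scale of the nearest-neighbor distance, and some locations are close to unusually many test points. In low dimension, a random training set has holes, and an attacker who sees the training set can occupy them. Between these regimes lies a range of dimensions in which no attack gains anything over honest data.

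Our contributions are:

1. We determine the limiting strength of the optimal attack on Gaussian data when the dimension and the sample size grow together. The upper bound holds against computationally unbounded attackers who see the training set.
2. We show that reducing the dimension below the window strengthens the attacker by a factor $(\ln m)^{\gamma+o(1)}$, and we compute $\gamma$.
3. We apply these results to defenses. Whitening minimizes the attacker's advantage at the upper edge of the window, and a random projection into the window protects all isotropic log-concave data of sufficiently high dimension.

Section 2 defines the model. Section 3 states the theorems and outlines the upper bound. Section 4 describes the matching attacks, and Section 5 treats defenses. Sections 6 and 7 cover earlier work and open problems. Complete proofs are in the appendix.

## 2 Problem Setup

### 2.1 Learner Model

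The learner runs $k$NN with Euclidean distance, where $k=2k'-1$ is fixed. Its training set $\mathcal D$ consists of $m$ independent points from $\mu=\mathrm{Normal}(0,A^{-1})$ on $\mathbb R^d$, all labeled $y^-$.

The problem is invariant under rotation and scaling, so we take
$$A=\mathrm{diag}(a_1,\dots,a_d),\qquad 1=a_1\le\dots\le a_d\le\kappa,$$
where $\kappa$ is a constant. The choice $A=I$ gives the `Normal` distribution used by Vartanian et al.

All limits are as $m\to\infty$, and $d$ and $A$ may depend on $m$. "With high probability" (w.h.p.) means with probability tending to $1$.

### 2.2 Threat Model

The attacker sees $\mathcal D$ and inserts a multiset $\Delta$ of $b$ points labeled $y^+$. The budget $b$ is a positive multiple of $k'$, and $b\le m^{1-\delta}$ for a constant $\delta>0$. The target pool is the whole population:
$$\mathrm{score}(\Delta)=\mu\{q: \text{$k$NN trained on }\mathcal D\cup\Delta\text{ labels $q$ as }y^+\}.$$
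Section 5 treats finite pools. We measure the attacker's strength by the *worth* of an inserted point,
$$W=\frac mb\,\sup_{|\Delta|=b}\mathrm{score}(\Delta).$$
An average honest point is the nearest neighbor of a $1/m$ fraction of the population. So $W=1$ means that choosing the locations gives the attacker no advantage.

### 2.3 Geometric View

Let $B(q,r)$ be the open ball with center $q$ and radius $r$, and let $B_x(q)=B(q,|q-x|)$. Call a set *light* if it contains fewer than $k'$ points of $\mathcal D$. The *cell* of $x$ is
$$C(x)=\{q: B_x(q)\text{ is light}\}.$$
In the language of Vartanian et al., these are the targets whose influencing region contains $x$. For $k=1$, it is the Voronoi cell that $x$ would receive.

A target is labeled $y^+$ exactly when its $k'$th nearest inserted point is closer than its $k'$th nearest training point. Equivalently, it lies in the cells of at least $k'$ points of $\Delta$. (We give ties to the attacker. For the attacks in Section 4 they have measure zero.) Writing $\lambda=m\mu$, we obtain
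$$W\le \frac1{k'}\sup_x\lambda(C(x)).\tag{1}$$
Conversely, a *stack* of $k'$ copies of $x$ flips all of $C(x)$.

## 3 The Safe Window

Let $\ell=\ln m$, and let $\Phi$ be the standard normal distribution function. Two parameters govern the attack:
$$z=\frac{2\ln\ell-d\ln2}{\sqrt d},\qquad h=\frac d{2e}\,m^{-2/d}\,e^{\chi},\quad\text{where }\ \chi=\frac1d\sum_{i=1}^d(a_i-1-\ln a_i).$$
The first measures the size of the holes in $\mathcal D$. The second measures the curvature of the density.

**Theorem 1.** *Suppose $d=o(\ell)$, $z\to z_0\in[-\infty,\infty]$ and $h\to h_0\in[0,\infty]$. Then, in probability,*
$$W\longrightarrow \frac{e^{h_0}}{\Phi(-z_0)}\in[1,\infty].$$

The next two theorems describe the growth of $W$ on either side.

**Theorem 2.** *Suppose $d/\log_2\ell\to\alpha\in[0,2]$. Then $\ln W/\ln\ell\to\gamma(\alpha)$ in probability, where $\gamma(0)=1$ and*
$$\gamma(\alpha)=1-\alpha-\tfrac\alpha2\log_2\!\big(1-4^{-1/\alpha}\big).$$

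For example, $\gamma(1)\approx0.208$ and $\gamma(2)=0$.

**Theorem 3.** *For each $c>0$ there is $c'=c'(c,\kappa)>0$ such that, if $d\ge c\ell$ and $b=k'$, then $W\ge m^{c'}$ w.h.p.*

Passing to subsequences along which $z$, $h$ and $d/\ell$ have limits gives a characterization.

**Corollary 4.** *Suppose $d=o(\ell)$ or $b=k'$. Then $W\to1$ in probability if and only if $z\to-\infty$ and $h\to0$. In particular, for fixed $\varepsilon>0$, we have $W\to1$ when*
$$(2+\varepsilon)\log_2\ln m\ \le\ d\ \le\ \frac{2\ln m}{\ln\ln m},$$
*and $W\to\infty$ when $d\le(2-\varepsilon)\log_2\ln m$ or $d\ge(2+\varepsilon)\ln m/\ln\ln m$.*

The main task is the upper bound, which we outline here. By (1), we must bound every cell at once, so we take a high moment of $\lambda(C(x))$.

We show that this moment is controlled by a deterministic problem. The attacker is allowed to erase all training points from an arbitrary set $H$, where $\lambda(H)$ is $\ell$ times a polynomial in $d$. How large can the expected cell then be?

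By the Riesz rearrangement inequality, the best $H$ is essentially a ball. Take the nearest-neighbor distance as the unit of length. A typical target $q\in C(x)$ is at distance $1$ from $x$, and a typical point of $B_x(q)$ is at distance $\sqrt2$ from $x$. A hole therefore helps only once its mass reaches about $2^{d/2}$. Solving $2^{d/2}=\ell$ gives the lower edge, and the Gaussian fluctuations of that distance give the factor $\Phi(-z)$.

A change of variables along rays from $x$ gives the factor $e^h$. It also rules out attacks in the tails of $\mu$.

## 4 Optimal Attacks

Two attacks match the upper bound. Both use $b/k'$ well-separated stacks.

### 4.1 Occupying Holes

Suppose $d=O(\ln\ell)$. The attacker packs a small neighborhood of the origin with balls that are each expected to hold about $\delta\ell/3$ training points. Many of these balls are empty, and the attacker puts stacks at the centers of empty ones.

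This attack attains $1/\Phi(-z_0)$ in Theorem 1 and $\gamma(\alpha)$ in Theorem 2.

### 4.2 Exploiting Curvature

Suppose $z\to-\infty$, and let $\bar a=\frac1d\sum_i a_i$. The attacker spreads stacks around
$$x^*=\sqrt{(\bar a-1)d}\;e_1 .$$
This attack attains $e^{h_0}$ without looking at $\mathcal D$. So in the window and at its upper edge, seeing the training set is asymptotically worthless.

For isotropic data, $x^*$ is the mean. If $\bar a$ stays away from $1$, then $x^*$ lies on the order of $\sqrt d$ standard deviations out along the first principal axis.

## 5 Dimensionality Reduction as a Defense

**PCA.** Suppose the raw data are Gaussian with principal variances $v_1\ge v_2\ge\cdots$. Projecting onto the top $d$ population components gives our model with $a_i=v_1/v_i$, provided $v_1/v_d$ is bounded. We have $\chi\ge0$, with equality only when $A=I$. Whitening the retained components therefore minimizes $h$, dividing it by $e^\chi$.

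**Random projection.** Gaussian data are not needed if the projection is random. The next statement covers, after centering and scaling, the `Uniform` distribution of Vartanian et al.

**Corollary 5.** *There is an absolute constant $C$ with the following property. Let the data have any isotropic log-concave density on $\mathbb R^D$, where $D\ge\ell^C$. Project them onto a uniformly random $d$-dimensional subspace, which the attacker knows. Then Theorems 1 and 2 hold with $\chi=0$.*

**Finite pools.** Theorem 1 also holds when the score is the fraction flipped among $n$ independent targets known to the attacker, provided $n/(m^2d)\to\infty$.

Indeed, let $\rho(q)$ be the distance from $q$ to its $k'$th nearest training point. Then $C(x)=\{q:|q-x|^2-\rho(q)^2\le0\}$. Given $\mathcal D$, these functions of $q$ lie in a vector space of dimension $d+2$, so the cells have VC dimension at most $d+2$. Their empirical masses are thus uniformly within $O_P(\sqrt{d/n})=o_P(1/m)$ of their true masses, which preserves the upper bound. The lower bound is preserved because our attacks do not depend on the pool.

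## 6 Related Work

The threat model, influencing regions and the use of stacks are due to Vartanian et al. (2022). Their synthetic experiments have ten targets and $m\le128$, so they do not conflict with our asymptotic results. Ihara Centurion et al. (2023) study label-flipping attacks on $k$NN, and Jia et al. (2022) certify its predictions on a given dataset. For $k=1$, our attacker is the second player in a one-round Voronoi game (Cheong et al., 2004) against a random first player.

Points near the mean are known to become *hubs* in high dimension (Radovanović et al., 2010). Li et al. (2026) use this to attack vector databases. Ben-Tov et al. (2026) prove a lower bound on the success of a fixed adversarial point, which increases with intrinsic dimension. These results show that particular attacks succeed, and Theorem 3 is of the same kind. Hoang (2024) finds an intermediate optimal dimension for poisoned regression by balancing expressivity against attack surface. In our setting, the strength of the attack is itself non-monotone.

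Typical Voronoi cells concentrate in measure when first $m$ and then $d$ tends to infinity (Newman et al., 1983; Alishahi and Sharifitabar, 2008; Devroye et al., 2017). Newman et al. also showed that the order of these limits matters. In fixed dimension, large Poisson–Voronoi cells are nearly round (Hug et al., 2004); see Chenavier (2014) and Har-Peled (2026) for extreme cells. To our knowledge, the largest cell that can be created by insertion has not been determined when $d$ and $m$ grow together.

Our proof starts from the classical expression of a cell's moments through unions of balls, as in Devroye et al. (2017). Lemma 2 is the rearrangement argument used by Szarek and Voiculescu (1996) for restricted Minkowski sums.

## 7 Conclusions

We identified the dimensions in which an inserted point is worth no more than an honest one, and computed the attacker's advantage at both edges of this range. The results are asymptotic, and the lower edge moves very slowly with $m$. They concern a single clean class and do not measure the accuracy lost by projecting.

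Three questions remain:

1. How does the window move when $k$ grows with $m$?
2. Where are its edges for other $\ell_p$ norms, or for spectra with unbounded condition number?
3. What is the exact exponent of $W$ when $d$ is proportional to $\ln m$?

## Appendix A: Proofs

### A.1 Conventions

Adding a $y^-$ point never increases any score. A sample of size $m$ can be coupled to lie, w.h.p., between Poisson processes of intensities $(m\pm m^{2/3})\mu$. Multiplying $m$ by $1+o(1)$ does not change $z_0$, $h_0$ or $\alpha$. We therefore take $\mathcal D$ to be a Poisson process of intensity $\lambda$.

A set $B$ is then light with probability $\psi(\lambda(B))$, where $\psi(t)=\Pr[\mathrm{Poi}(t)<k']$. The function $\psi$ is decreasing, and $\int_0^\infty\psi=k'$. We also use the bound $\Pr[\mathrm{Poi}(t)\le j]\le2^je^{-t/2}$.

Let $f$ be the density of $\mu$, and let $\omega$ be the volume of the unit ball. Define the *local radius* $r(x)$ by $mf(x)\,\omega\,r(x)^d=1$, and put $r_0=r(0)$. Then $r(x)^2=r_0^2e^{x^\top Ax/d}$. Stirling's formula gives $r_0=\Theta(\sqrt d\,m^{-1/d})$ and, when $d\to\infty$,
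$$r_0^2\,e^{\bar a-1}=(2+o(1))\,h.\tag{2}$$

Throughout, $U$ and $U'$ are independent and uniform in the unit ball, $\xi$ is uniform on the unit sphere, and $\theta$ is a unit vector. As $d\to\infty$, we have $|U|=1-O_P(1/d)$, and $\sqrt d\langle\theta,U\rangle$ is asymptotically standard normal. Hence so is $(2\ln|\theta+U|^d-d\ln2)/\sqrt d$, and the same holds with $U'$ in place of $\theta$. Thus, if $d\to\infty$, $z\to z_0$ and $v=\ell e^{o(\sqrt d)}$, then
$$\Pr\big[|\theta+U|^d\le v\big]\to\Phi(z_0),\qquad \Pr\big[|U+U'|^d\le v\big]\to\Phi(z_0).\tag{3}$$

### A.2 Four Lemmas

The first lemma reduces high moments to the erasure problem.

**Lemma 1.** *Let $(B_q)_{q\in Q}$ be a measurable family of sets, and let $X=\lambda\{q\in Q:B_q\text{ is light}\}$. Let $N\ge1$ be an integer, let $S\ge2N\big(k'+\ln(1+\lambda(Q))\big)$, and let $J\ge1$ satisfy*
$$\int_Q\psi\big(\lambda(B_q\setminus H)\big)\,d\lambda(q)\le J\qquad\text{whenever }\lambda(H)\le S.$$
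*Then $\Pr[X>(1+\varepsilon)J]\le2(1+\varepsilon)^{-N}$ for every $\varepsilon>0$.*

*Proof.* The moment $\mathbb EX^N$ is the integral over $Q^N$ of the probability that $B_{q_1},\dots,B_{q_N}$ are all light. Put $H_i=B_{q_1}\cup\dots\cup B_{q_i}$ and $H_0=\varnothing$.

If $\lambda(H_N)>S$, this probability is at most $2^{Nk'}e^{-S/2}\le(1+\lambda(Q))^{-N}$. Such tuples contribute at most $1$ in total.

For the other tuples, the sets $B_{q_i}\setminus H_{i-1}$ are disjoint and must all be light. The probability is therefore at most
$$\prod_{i=1}^N\psi\big(\lambda(B_{q_i}\setminus H_{i-1})\big)\,\mathbf 1_{\lambda(H_{i-1})\le S}.$$
Integrating over $q_N,\dots,q_1$ in that order gives at most $J^N$. So $\mathbb EX^N\le2J^N$, and Markov's inequality finishes the proof. ∎

**Lemma 2.** *Let $\mathrm{vol}(H)\le\omega s^d$, $\rho\ge\tau>0$, $\sigma>0$ and $p>\Pr[|\sigma U+\tau U'|\le s]$. The set of $y$ for which $H$ fills at least a fraction $p$ of $B(y,\rho)$ has volume less than $\omega\sigma^d$.*

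*Proof.* Otherwise, choose a set $E$ of such $y$ with volume exactly $\omega\sigma^d$. The Riesz rearrangement inequality (Lieb and Loss, 2001, Theorem 3.7) says that
$$\iint\mathbf 1_E(y)\,\mathbf 1_{B(0,\rho)}(y'-y)\,\mathbf 1_H(y')\,dy\,dy'$$
does not decrease when $E$ and $H$ are replaced by centered balls of the same volumes. Hence $p\le\Pr[|\sigma U+\rho U'|\le s]$.

Since $\Pr[|\sigma U+y|\le s]$ is nonincreasing in $|y|$, replacing $\rho$ by $\tau$ can only increase the right side. This contradicts the choice of $p$. ∎

For $q=x+r\theta$ with $r>0$, define
$$g_x(q)=\mathbb E\Big[(1+\langle\theta,\xi\rangle)\,\frac{f(q+r\xi)}{f(q)}\Big].$$

**Lemma 3.** *For every $x$ and every measurable $\varphi\ge0$,*
$$\int\varphi\big(\lambda(B_x(q))\big)\,g_x(q)\,d\lambda(q)\le\int_0^\infty\varphi.$$

*Proof.* Fix $\theta$. The balls $B(x+r\theta,r)$ increase with $r$, and the boundary point $x+r\theta+r\xi$ has outward normal speed $1+\langle\theta,\xi\rangle$. So the mass $M_\theta(r)$ of this ball satisfies
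$$M_\theta'(r)=d\,\omega\,r^{d-1}\,mf(q)\,g_x(q).$$
In polar coordinates about $x$, the left side of the lemma is the average over $\theta$ of $\int\varphi(M_\theta)M_\theta'\,dr$. Each of these integrals is at most $\int_0^\infty\varphi$. ∎

For the next lemma and for Section A.3, assume
$$\ln\ell=O(d),\qquad d=o(\ell),\qquad h=O(1).\tag{4}$$
This holds in Theorem 1 when the limit is finite, and in Theorem 2 when $\alpha>0$. Put $T=\ell^3$.

**Lemma 4.** *Uniformly over all $x$ and $q\ne x$ with $\lambda(B_x(q))\le T$, and writing $r=|q-x|$:*

1. *$g_x(q)\ge e^{-h}-o(1)$.*
2. *If $r(|q|+r)>d^{0.9}$ and $m$ is large, then $g_x(q)\ge\exp(d^{0.1})$.*

*Proof.* Let $r_T=r_0T^{1/d}$. By (4), $T^{1/d}=O(1)$. Along any subsequence where $h$ stays away from $0$, we eventually have $d\ge\ell/\ln\ell$, and so $T^{1/d}\to1$. By (2), it follows that
$$r_T^2e^{\bar a-1}=2h+o(1)=O(1).$$
We have
$$\ln\frac{f(q+y)}{f(q)}=-\langle Aq,y\rangle-\tfrac12y^\top Ay.\tag{5}$$
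Put $u=q^\top Aq/d$. Jensen's inequality gives $T\ge\lambda(B(q,r))\ge m\omega r^df(q)e^{-\kappa r^2/2}$, that is,
$$r^2\le r_T^2\exp(u+\kappa r^2/d).\tag{6}$$
Also $r\le|q|+2r_T$, because $\lambda(B(0,2r_T))\ge2^dTe^{-2\kappa r_T^2}>T$.

To prove uniformity, it suffices to consider sequences of pairs $(x,q)$ along which $r$ is bounded or tends to infinity.

*Bounded $r$.* Pass to a subsequence on which $r|Aq|/\sqrt d\to v\in[0,\infty]$. Both $\langle\theta,\xi\rangle$ and $\xi^\top A\xi-\bar a$ tend to $0$ in probability, and the component of $\sqrt d\,\xi$ along $Aq$ is asymptotically standard normal. By (5) and Fatou's lemma,
$$\liminf\, g_x(q)\,e^{r^2\bar a/2}\ge e^{v^2/2}.$$
If $v=\infty$, part 1 follows. Otherwise, $|Aq|^2\ge ud$ gives $g_x(q)\ge(1-o(1))e^{-r^2(\bar a-u)/2}$. By (6) and the inequality $e^u(\bar a-u)\le e^{\bar a-1}$, we have $r^2(\bar a-u)\le2h+o(1)$. This proves part 1 for bounded $r$.

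*Estimates on the sphere.* For $d\ge3$, the density of $1+\langle\theta,\xi\rangle$ is nondecreasing on $[0,1]$. So $\Pr[1+\langle\theta,\xi\rangle\le t]\le t/2$ for $t\in[0,1]$. Taking $t=\Pr[E]$ shows that every event $E$ satisfies
$$\mathbb E\big[(1+\langle\theta,\xi\rangle)\mathbf 1_E\big]\ge\Pr[E]^2/2.\tag{7}$$
For $0\le s\le\frac12$, integrating the density of $\xi_1$ over $[s,s+d^{-1/2}]$ gives $\Pr[\xi_1\ge s]=\Omega(e^{-2ds^2})$. A cap of Euclidean radius $\eta\le1$ has probability at least $(\eta/3)^d$.

*Unbounded $r$.* Suppose $r\to\infty$. Then $r\le(1+o(1))|q|$, so $r^2/d=O(u)$, and (6) forces $u\to\infty$. Thus $d=o(|q|^2)$. There are two cases.

- Suppose $r\le|q|/(2\kappa)$. Let $E$ be the event $-\langle Aq,\xi\rangle\ge\kappa r$. It is a cap with $s\le\kappa r/|q|\le\frac12$, so $\Pr[E]\ge e^{-o(r^2)}$. On $E$, the value of (5) at $y=r\xi$ is at least $\kappa r^2/2$.
- Suppose $r>|q|/(2\kappa)$. Let $E$ be the cap of radius $\eta=1/(8\kappa^{3/2})$ about $-q/|q|$, so $\Pr[E]\ge e^{-o(|q|^2)}$. Write $|y|_A=(y^\top Ay)^{1/2}$. On $E$,
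$$|q+r\xi|_A\le\big|1-r/|q|\big|\,|q|_A+\sqrt\kappa\,\eta r\le\big(1-\tfrac1{4\kappa}\big)|q|_A,$$
so (5) is at least $|q|^2/(8\kappa)$.

In both cases, (7) gives $g_x(q)\ge e^{r^2/(10\kappa)}$ for large $m$. This completes part 1, and proves part 2 when $r\ge d^{0.1}$.

If $r<d^{0.1}$ in part 2, then $r|Aq|\ge d^{0.9}/2$. Apply (7) to the cap in direction $-Aq$ with $s=d^{-1/2}$. It gives $g_x(q)=\Omega\big(\exp(d^{0.4}/2-\kappa d^{0.2})\big)$, which suffices. ∎

### A.3 Upper Bounds in Theorems 1 and 2

Assume (4) until the last paragraph of this section, and fix a small $\varepsilon>0$. All estimates are uniform in $x$ and $H$.

**Step 1: restriction to a ball.** Let $V$ be the closed ball of radius $R=3\sqrt\ell$ about the origin. Its complement has $\lambda$-mass at most $m2^{d/2}e^{-R^2/4}=o(1)$. Projecting $x$ onto $V$ does not increase its distance to any $q\in V$. So it suffices to bound $\lambda(C(x)\cap V)$ for $x\in V$. For such $x$, (5) shows that $f=(1+o(1))f(x)$ on $B(x,1/\ell)$.

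Let $Q_x=\{q\in V:\lambda(B_x(q))\le T\}$. Lemmas 3 and 4 give
$$\int_{Q_x}\varphi\big(\lambda(B_x(q))\big)\,d\lambda(q)\le(e^h+o(1))\int_0^\infty\varphi.\tag{8}$$
In particular, the targets in $Q_x$ with $\lambda(B_x(q))\le t$ have mass $O(t)$, and $\lambda(Q_x)=O(T)$.

**Step 2: nets.** Call $x\in V$ *central* if $r(x)\le\ell^{-2}$, and *peripheral* otherwise. Let $\rho=r_0/2$ for central points and $\rho=\ell^{-2}/2$ for peripheral points. In both cases $\rho\le\frac12\min(r(x),\ell^{-2})$, so $\lambda(B(x,\rho))=O(2^{-d})$.

Within each class, choose a $\rho\ell^{-2}$-net of size at most $(3R\ell^2/\rho)^d$. The central net has $e^{O(d\ell)}$ points, and the peripheral net has $e^{O(d^2)}$ points.

For a net point $x$ and $q\in V$, let $B'_x(q)=B(q,(1-\ell^{-2})|q-x|)$. The contraction from $B_x(q)$ onto $B'_x(q)$ has Jacobian $1-o(1)$ and changes $\ln f$ by $O(R^2/\ell^2)$. Hence
$$\lambda(B'_x(q))=(1-o(1))\,\lambda(B_x(q)).\tag{9}$$
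If $|x'-x|\le\rho\ell^{-2}$ and $|q-x|\ge\rho$, then $B'_x(q)\subseteq B_{x'}(q)$. Therefore
$$\lambda(C(x')\cap V)\le X_x+Y_x+o(1),$$
where $X_x$ and $Y_x$ are the masses of the targets with $B'_x(q)$ light in $Q_x$ and in $V\setminus Q_x$, respectively.

We have $\mathbb EY_x\le m\psi(T/2)=e^{-\Omega(\ell^3)}$, and there are $e^{O(\ell^2)}$ net points. So $\max_xY_x\to0$ in probability.

We bound $X_x$ by Lemma 1, with the following parameters.

| Net point | $N$ | $S$ |
|---|---|---|
| central | $\lceil d^2\ell\rceil$ | $d^4\ell$ |
| peripheral | $d^3$ | $d^5$ |

These are admissible because $\ln(1+\lambda(Q_x))=O(d)$. In each row, $(1+\varepsilon)^{-N}$ is small enough for a union bound over the net. So if $J\ge1$ bounds
$$I(x,H)=\int_{Q_x}\psi\big(\lambda(B'_x(q)\setminus H)\big)\,d\lambda(q)$$
for all net points $x$ and all $H$ with $\lambda(H)\le S$, then (1) gives
$$W\le(1+\varepsilon)J/k'+o(1)\quad\text{w.h.p.}\tag{10}$$

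Call $q\in Q_x$ *$p$-erased* if $\lambda(B_x(q)\cap H)>p\,\lambda(B_x(q))$. If $p<1$ is fixed and the $p$-erased targets have mass $o(1)$, then (8) and (9) give
$$I(x,H)\le\frac{k'e^h}{1-p}+o(1).\tag{11}$$

**Step 3: peripheral points.** We show that the $\varepsilon$-erased targets have mass $o(1)$.

Each of them has $\lambda(B_x(q))\le d^5/\varepsilon$. Write $r=|q-x|$. By Lemma 3 and part 2 of Lemma 4, those with $r(|q|+r)>d^{0.9}$ have mass $O(d^5e^{-d^{0.1}})$. Those with $\lambda(B_x(q))<1/d$ have mass $O(1/d)$. Let $E$ be the set of remaining ones. By (8), $\lambda(E)=O(d^5)$.

For $q\in E$, (5) shows that $f=f(x)e^{o(d)}$ on $B_x(q)$. It follows that $r\le(1+o(1))r(x)$. We now bound
$$\int_E\lambda(B_x(q)\cap H)\,d\lambda(q)=\int_H\lambda\{q\in E:y\in B_x(q)\}\,d\lambda(y).$$

- The points $y$ with $|y-x|<r(x)/2$ and nonzero integrand have mass at most $2^{-d}e^{o(d)}$. Their integrand is $O(d^5)$.
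- If $|y-x|\ge r(x)/2$, the relevant targets lie beyond the bisector of $x$ and $y$, which is at distance at least $r(x)/4$ from $x$. They thus lie in a ball of radius $(\sqrt{15}/4+o(1))r(x)$, and have mass at most $(\sqrt{15}/4+o(1))^d$.

Since $\lambda(H)\le d^5$, the right side is $e^{-\Omega(d)}$. The left side is at least $\varepsilon\lambda(E)/d$. Hence $\lambda(E)=o(1)$, and (11) holds with $p=\varepsilon$.

**Step 4: central points in Theorem 1.** The balls $B_x(q)$ increase along rays from $x$, and $f$ is nearly constant on $B(x,1/\ell)$. So every $q\in Q_x$ has $|q-x|\le(2T)^{1/d}r(x)=O(\ell^{-2})$. All the balls in $I(x,H)$ thus lie in $B(x,1/\ell)$, and we may assume that $H$ does too.

Translate and rescale so that $x=0$ and $r(x)=1$. On this region, $\lambda=(1+o(1))\,\mathrm{vol}/\omega$, and so $\mathrm{vol}(H)\le2\omega d^4\ell$.

Let $p=\Phi(z_0)+\varepsilon<1$. Targets with $|q|^d<1/d$ have mass $O(1/d)$. Divide the rest of $Q_x$ into $O(d^2)$ shells, on each of which $|q|^d$ varies by a factor of at most $1+1/d$.

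If $q$ is $p$-erased and its shell has outer radius $\rho'$, then $H$ fills at least a fraction $p-\varepsilon/2$ of $B(q,\rho')$. Apply Lemma 2 with $\sigma=\tau=d^{-3/d}\le\rho'$. By (3), the probability in that lemma is
$$\Pr\big[|U+U'|^d\le2d^7\ell\big]\to\Phi(z_0)<p-\varepsilon/2.$$
So the $p$-erased targets have mass $O(d^{-3})$ in each shell, and $O(1/d)$ in total.

Thus (11) holds with this $p$ at every net point. Using (10) and letting $\varepsilon\to0$ proves the upper bound in Theorem 1.

**Step 5: central points in Theorem 2.** Let $\alpha>0$, and put
$$s=2^{1/\alpha}\ge\sqrt2,\qquad w=\frac{s^2}{2\sqrt{s^2-1}}.\tag{12}$$
Direct calculation gives
$$1\le w\le s/\sqrt2,\qquad w+\sqrt{w^2-1}=\sqrt{s^2-1},\qquad w^d=\ell^{\gamma(\alpha)+o(1)}.$$
In the coordinates of Step 4, $\mathrm{vol}(H)\le\omega(s+o(1))^d$.

Fix $w_+>w$. Choose $\sigma$ with
$$\max\big(w_+,\sqrt{s^2-1}\big)<\sigma<w_++\sqrt{w_+^2-1}.$$
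Then choose $\tau>1$ with $(\sigma-w_+)^2+\tau^2<w_+^2$, and put $\beta=\sigma/w_+$. Uniformly for $|q|\ge w_+$,
$$\frac{|\beta q+\tau U-q|^2}{|q|^2}\le(\beta-1)^2+\frac{\tau^2}{w_+^2}+o_P(1),$$
and the constant on the right is less than $1$. So $B'_0(q)$ contains all but an $o(1)$ fraction of $B(\beta q,\tau)$.

Since $\sigma^2+\tau^2>s^2$, Lemma 2 shows that $H$ fills half of $B(y,\tau)$ only for $y$ in a set of volume less than $\omega\sigma^d$. The targets $q$ with $\beta q$ in this set have volume less than $\omega w_+^d$. Every other $q\in Q_x$ with $|q|\ge w_+$ has $\lambda(B'_0(q)\setminus H)\ge\tau^d/3$. Therefore
$$I(x,H)\le(2+o(1))w_+^d+O(T)\,\psi(\tau^d/3)\le3w_+^d.$$
Peripheral points have $I(x,H)=O(1)$ by Step 3. Using (10) and letting $w_+\downarrow w$ proves the upper bound for $\alpha>0$.

**The case $\alpha=0$.** Here two standard facts suffice. By the ε-net theorem (Haussler and Welzl, 1987), $n$ independent points w.h.p. meet every ball of probability at least $Cd\ln n/n$, for an absolute constant $C$. Splitting $\mathcal D$ into $k'$ independent parts shows that w.h.p. every light ball has $\lambda$-mass $O(d\ell)$.

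Stone's lemma (Devroye et al., 1996, Lemma 11.1) states that $\lambda\{q:\lambda(B_x(q))\le t\}\le e^{O(d)}t$ for all $x$ and $t$. Hence $W\le e^{O(d)}\ell=\ell^{1+o(1)}$ w.h.p. ∎

### A.4 Lower Bounds in Theorems 1 and 2

Each attack puts stacks at $b/k'$ sites $x$, and assigns to the sites disjoint sets $G_x$ of targets. Let $F$ be the average of $\lambda(C(x)\cap G_x)$ over the sites, so that $W\ge F/k'$. Two observations make first moments sufficient.

**(a)** Suppose the claimed limit $W_0$ in Theorem 1 is finite. Suppose also that for each $\varepsilon>0$, some attack has $F=O(1)$ and $\mathbb EF\ge k'W_0-\varepsilon-o(1)$. The upper bound and the boundedness of $F$ give $\mathbb E(F-k'W_0)_+\to0$. Hence $\mathbb E(k'W_0-F)_+\le\varepsilon+o(1)$. As $\varepsilon$ is arbitrary, $W\to W_0$ in probability.

**(b)** Suppose each $q\in G_x$ lies in $C(x)$ with probability $1-o(1)$, uniformly. Then Markov's inequality gives $F\ge\frac12\min_x\lambda(G_x)$ w.h.p.

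**Occupying holes.** Assume $d=O(\ln\ell)$, which implies $h\to0$. This covers Theorem 2 and the case $z_0>-\infty$ of Theorem 1.

Define $s_m$ by $s_m^d=\delta\ell/3$. Take a maximal $8s_mr_0$-separated set of candidate sites in $B(0,1/(2\ell))$. It has at least $(16\ell s_mr_0)^{-d}=m^{1-o(1)}$ elements. The balls $B(x,4s_mr_0)$ about the candidates are disjoint. They lie in $B(0,1/\ell)$, where $f=(1+o(1))f(0)$.

The smaller balls $B(x,s_mr_0)$ are empty independently, each with probability $m^{-\delta/3+o(1)}$. So w.h.p. at least $b$ of them are empty. Condition on which ones are empty, and use the centers of $b/k'$ of these as sites. Outside the smaller balls, $\mathcal D$ is still Poisson.

Take coordinates centered at a site, with unit length $r_0$. A target with $|q|\le2s_m$ then lies in the site's cell with probability
$$\psi\big(\lambda(B_0(q)\setminus B(0,s_m))\big).\tag{13}$$

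*Bounded $d$, or $\alpha=0$.* Every target in $B(0,s_m/2)$ is in the cell. So $W=\Omega(2^{-d}\ell)=\ell^{1-o(1)}$ w.h.p.

*Theorem 1 with $d\to\infty$.* Let $G_x=\{q:1/L\le|q|^d\le L\}$ for a large constant $L$. By (3), the probability (13) equals $\psi\big(|q|^d\,\Phi(-z_0)\big)+o(1)$ on $G_x$. If $z_0$ is finite, then
$$\mathbb EF\to\int_{1/L}^L\psi\big(t\,\Phi(-z_0)\big)\,dt.$$
This tends to $k'/\Phi(-z_0)$ as $L\to\infty$, so (a) applies. If $z_0=\infty$, then (b) applies for every $L$ and gives $W\to\infty$. Passing to subsequences reduces every sequence of dimensions to this case or the previous one.

*Theorem 2 with $\alpha>0$.* With $s$ and $w$ as in (12), we have $s_m\to s$. Fix $0<w_-<w$ and let $G_x=B(0,w_-)$. Because the balls $B_0(q)$ increase along rays, it suffices to consider $q=w_-\theta$.

Every $y\in B_0(q)\setminus B(0,s_m)$ satisfies $\langle y,\theta\rangle\ge s_m^2/(2w_-)\ge w_-$. This cap of $B_0(q)$ is either empty or contained in a ball of squared radius
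$$s_m^2-\frac{s_m^4}{4w_-^2}\ \longrightarrow\ s^2-\frac{s^4}{4w_-^2}\ <\ s^2-\frac{s^4}{4w^2}=1.$$
Its mass is therefore $o(1)$. By (b), $W=\Omega(w_-^d)$ w.h.p. Letting $w_-\uparrow w$ completes the proof of Theorem 2.

**Exploiting curvature.** It remains to treat $z_0=-\infty$ in Theorem 1. Here $d\to\infty$, and $r_0=o(\sqrt d)$ because $d=o(\ell)$.

Fix a small $\eta>0$. The constants in $O(\eta)$ below depend only on $\kappa$. For $y\in B(x^*,2\eta\sqrt d)$, both $y^\top Ay/d$ and $|Ay|^2/d$ equal $\bar a-1+O(\eta)$. By (2), for large $m$,
$$r(y)^2=2h\,(1+O(\eta)),\qquad r(y)\le C_\kappa r_0.$$
A maximal $4C_\kappa r_0$-separated subset of $B(x^*,\eta\sqrt d)$ has at least $(\eta\sqrt d/(4C_\kappa r_0))^d=me^{-O(d)}\ge b$ points. Use $b/k'$ of them as sites. The balls $B(x,2r(x))$ about the sites are disjoint.

Fix a site $x$. Call $\theta$ *good* if $|\langle Ax,\theta\rangle|\le d^{1/4}$. Since $|Ax|=O(\sqrt d)$, all but an $o(1)$ fraction of directions are good. For good $\theta$ and $r<2r(x)$, put
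$$q=x+r\theta,\qquad t=m\,\omega\,r^df(q).$$
Both $\ln(f(q)/f(x))$ and $r\langle Aq,\theta\rangle$ are at most $rd^{1/4}+\kappa r^2=o(d)$ in absolute value. Hence
$$t=\Big(\frac r{r(x)}\Big)^de^{o(d)},\qquad \frac{\partial t}{\partial r}=(1+o(1))\,d\,\omega\,r^{d-1}\,mf(q).$$
So in the coordinates $(t,\theta)$, the measure $\lambda$ is $1+o(1)$ times the product of Lebesgue measure and the uniform distribution on directions.

Let $G_x$ consist of these targets with $1/L\le t\le L$, for a large constant $L$. On $G_x$ we have $r=(1+o(1))r(x)$. By (5),
$$\lambda(B_x(q))=t\;\mathbb E\exp\big(-r\langle Aq,U\rangle-\tfrac12r^2U^\top AU\big).$$
Comparing even moments with those of a Gaussian gives $\mathbb Ee^{\langle v,U\rangle}\le e^{|v|^2/(2d)}$. Concentration on the sphere gives $\Pr[U^\top AU<\bar a-\eta]=e^{-\Omega(d)}$. Since $r^2=o(d)$, Hölder's inequality with exponents $1+\eta$ and $1+1/\eta$ yields
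$$\lambda(B_x(q))\le(1+o(1))\,t\,\exp\Big(\frac{r^2}2\Big[(1+\eta)\frac{|Aq|^2}d-\bar a+\eta\Big]\Big)\le(1+o(1))\,t\,e^{-(1-O(\eta))h}.$$

If $h_0$ is finite, this gives
$$\liminf\mathbb EF\ge\int_{1/L}^L\psi\big(t\,e^{-(1-O(\eta))h_0}\big)\,dt.$$
The right side tends to $k'e^{h_0}$ as $L\to\infty$ and $\eta\to0$, so (a) applies. If $h_0=\infty$, then (b) applies for every $L$ and gives $W\to\infty$. This completes the proof of Theorem 1. ∎

### A.5 Proof of Theorem 3

Put the stack at the origin. For $s>0$, let $u_i=s/(a_i+s)$ and
$$P(s)=\tfrac12\sum_i\big(-\ln(1-u_i)-u_i^2\big).$$
By continuity, we can choose $s$ with $P(s)=\ell+\ell^{2/3}$. Since $-\ln(1-u)-u^2\ge u/2$, we have $\sum_iu_i=O(\ell)$.

Since $P(s)=O(d)$ and $a_i\le\kappa$, the parameter $s$ is bounded, so every $u_i$ is bounded away from $1$. Hence $\frac12\sum_iu_i(1-u_i)\ge2c'\ell$ for some $c'=c'(c,\kappa)>0$.

Let $\nu=\mathrm{Normal}(0,(A+sI)^{-1})$, and write $q_i=\zeta_i/\sqrt{a_i+s}$. Under $\nu$, the $\zeta_i$ are independent standard normals. A point $Y$ lies in $B_0(q)$ exactly when $\langle Y,q\rangle>|Y|^2/2$. So, with $Y\sim\mu$,
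$$\ln\mu(B_0(q))\le\ln\mathbb E\,e^{s\langle Y,q\rangle-s|Y|^2/2}=\tfrac12\sum_i\big(\ln(1-u_i)+u_i^2\zeta_i^2\big),$$
while
$$\ln\frac{d\mu}{d\nu}(q)=\tfrac12\sum_i\big(\ln(1-u_i)+u_i\zeta_i^2\big).$$
Under $\nu$, these two sums have means $-P(s)$ and $-P(s)+\frac12\sum_iu_i(1-u_i)$, and variances $O(\ell)$.

By Chebyshev's inequality, there is a set $G$ with $\nu(G)\to1$ on which $\lambda(B_0(q))=o(1)$ and $d\mu/d\nu\ge m^{-1+2c'-o(1)}$. Thus $\lambda(G)\ge m^{2c'-o(1)}$, and observation (b) finishes the proof. ∎

### A.6 Proof of Corollary 5

Eldan and Klartag (2008, Theorem 1) give absolute constants $C_0,c_1,\dots,c_4>0$ with the following property. Let $d\le D^{c_1}$, and project an isotropic log-concave density on $\mathbb R^D$ onto a random $d$-dimensional subspace. With probability at least $1-C_0e^{-D^{c_2}}$, the ratio of the projected density to the standard Gaussian density is within $C_0D^{-c_3}$ of $1$ on the ball of radius $D^{c_4}$.

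Take $C$ large, and fix such a subspace. Each coordinate of the projection is centered and log-concave with variance $1$, so it has exponential tails with absolute constants. The mass outside the ball is therefore $O\big(d\,e^{-\Omega(D^{c_4}/\sqrt d)}\big)=o(1/m)$, and the same holds for the Gaussian.

The projected training set can thus be coupled to lie, w.h.p., between two Poisson processes whose intensities are $(1\pm o(1))m$ times the standard Gaussian. The projected and Gaussian measures of any set of targets agree up to a factor $1+o(1)$ and an additive $o(1/m)$. Scores are monotone in the training set, so Theorems 1 and 2 transfer. The additive error is harmless because Theorem 1, applied along subsequences, gives $W\ge1-o(1)$ w.h.p. ∎
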